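# Sharp Limits for Choosing SQP Multipliers One Constraint at a Time, with Gaussian Constraint Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lagrange multiplier in the SQP Newton method can be used to make the reduced Hessian positive definite and well conditioned. Cores and Tapia do this one constraint at a time, either sequentially or in parallel. We determine how far these two approaches can be improved when the constraint Hessians are independent standard Gaussian symmetric matrices.

Let the tangent space have dimension $d$, put $N=d(d+1)/2$, and suppose that the reduced Hessian of the objective has nonpositive trace. As $d\to\infty$, the best sequential rule needs $(\ln 3+o(1))N$ constraints to achieve positive definiteness, and the best parallel rule needs $(4+o(1))N$. Both numbers exceed $N$, the number at which one linear system turns the reduced Hessian into the identity. We also obtain both thresholds in closed form for every fixed bound on the condition number.

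The sequential results follow from a theorem on arbitrary open convex targets. If a random ray from the starting point meets the target with probability $p$, then the optimal number of Gaussian directions, used one at a time, is $2\ln(1/p)$. The error is at most $\sqrt{\ln(1/p)}$ times a factor polylogarithmic in the dimension and in the thinness of the target.

**Keywords:** successive quadratic programming, Lagrange multiplier estimate, reduced Hessian, online algorithm, solid angle, random matrix.

## 1 Introduction

In this work we study the choice of the multiplier in the Hessian of the successive quadratic programming (SQP) Newton method. The quadratic subproblem can be trusted only if this Hessian is positive definite and well conditioned on the tangent space of the constraints. Cores and Tapia [7] proposed using the multiplier itself to obtain these properties. They found an explicit choice for one constraint and extended it to many constraints in two ways. In the parallel approach, each multiplier is computed from the Hessian of its own constraint. In the sequential approach, the constraints are visited in order, and each multiplier may also use the Hessians visited before.

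Their one-constraint subproblem involves several simplifications, so it is natural to ask what a better subproblem could achieve. We answer this question for Gaussian constraint Hessians, allowing each multiplier to be an arbitrary function of the information available to it. The measure of performance is the number of constraints needed for success.

Let $N$ be the dimension of the space of reduced Hessians, and suppose that the reduced Hessian of the objective has nonpositive trace. If the multipliers are chosen jointly, the phase transition of Amelunxen, Lotz, McCoy and Tropp [1] shows that about $N/2$ constraints suffice for positive definiteness. With $N$ constraints, any reduced Hessian can be prescribed. We prove that the threshold is $N\ln 3\approx1.099N$ for the sequential approach and $4N$ for the parallel approach. Thus even the best sequential rule fails on problems that have enough constraints to make the reduced Hessian equal to the identity. The threshold does not move if the constraints are treated in blocks of size $o(N/\ln^3N)$.

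The constant $\ln3$ comes from a general law. For joint choices, the number of random directions needed to reach a convex cone is governed by its statistical dimension [1]. We show that for sequential choices it is twice the logarithm of the reciprocal of its solid angle, up to an explicit error. The law holds for any open convex target and any starting point outside it. The error is of lower order when that logarithm is large compared with the cube of the logarithms of the dimension and of the thinness of the target. The solid angle of the positive definite cone was found by Dean and Majumdar [8].

The closest earlier work concerns online vector balancing, where the coefficients are signs and the sum is to be kept small. Fiedler, Jackson, Lacker and Niles-Weed [9] identified the optimal limiting $\ell_\infty$ norm for Gaussian vectors as the value of a stochastic control problem, and Jo and Lee [12] extended this to other distributions. Online signing of random matrices is studied in [13, 14]. With real coefficients, line search along random directions has been analyzed by Stich, Müller and Gärtner [18], and Jägersküpper [11] proved lower bounds for approaching a point. We know of no earlier sharp result for general convex targets, or for the positive definite cone. Our optimal rule is a discrete form of the drift of Föllmer [10, 16], which is also used in [9].

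The paper is arranged as follows. Section 2 describes the model and collects the facts that we use. In Section 3 we construct a sequential rule, and in Section 4 we prove that no sequential rule is substantially better. Section 5 evaluates the threshold for a prescribed condition number and for the acceptance test of [7]. Section 6 treats the parallel approach. Section 7 compares the thresholds and states the limits of the analysis.

## 2 Preliminaries

Consider the problem
$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,$$
where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$. Fix an iterate $x$ at which $\nabla h(x)$ has full rank, and put $d=n-m$. Let the columns of $B$ be an orthonormal basis of the null space of $\nabla h(x)^T$. The reduced Hessian of the Lagrangian is
$$H(\lambda)=A+\sum_{i=1}^m\lambda_iD_i,\qquad A=B^T\nabla^2f(x)B,\quad D_i=B^T\nabla^2h_i(x)B. \tag{1}$$

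We identify the symmetric $d\times d$ matrices, under the Frobenius norm $|\cdot|$, with $\mathbb R^N$, where $N=d(d+1)/2$. We write $\gamma$ for the standard Gaussian measure, $G$ for a vector with this law, and $\mathbb B$ for the open unit ball. The aim is to place $H(\lambda)$ in a target set $S$. Our assumptions are:

**(A1)** $A$ is fixed, and $D_1,D_2,\dots$ are independent with law $\gamma$.

**(A2)** $S$ is open and convex, $A\notin S$, and $S$ contains a ball of some radius $r$ whose center is within distance $wr$ of $A$.

Assumption (A1) holds if the $\nabla^2h_i(x)$ are independent standard Gaussian symmetric matrices and the other data at $x$ are fixed. The number $w\ge1$ measures the thinness of $S$. Sections 3 and 4 make no use of the matrix structure and hold for every $N\geq1$.

**Definition.** A *rule* gives $\lambda$ as a measurable function of the $D_i$. It *succeeds* if $H(\lambda)\in S$. It is

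- *parallel* if $\lambda_i$ depends only on $D_i$;
- *sequential* if $\lambda_i$ depends only on $D_1,\dots,D_i$;
- *$b$-sequential* if the constraints are grouped into consecutive blocks of size $b$, and $\lambda_i$ depends only on its own block and the earlier blocks.

A rule may depend on $A$, $S$, $m$ and the other fixed data. Our lower bounds extend to randomized rules by conditioning.

In [7] the multiplier is $\lambda_i=U_i+c_ih_i(x)$, where $U$ is a multiplier formula and $c$ is a penalty vector. Suppose that $U$ uses no second derivatives, as is the case for the least-squares and Miele–Cragg–Levy formulas. Then the candidate computed by Algorithm 6.1 of [7] is a parallel rule, and the candidate computed by Algorithm 6.2 of [7] is a sequential rule.

Put $Q=(S-A)/r$. By (A2), $Q\supset z+\mathbb B$ for some $z$ with $|z|\le w$. Define
$$K=\bigcup_{\alpha>0}\alpha Q,\qquad p=\gamma(K),\qquad L=\ln\frac1p,\qquad M=\lceil4Nw\rceil,\qquad\Lambda=\ln M. \tag{2}$$
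Then $K$ is an open convex cone that does not contain $0$. Its solid angle $p$ is the probability that a random ray from $A$ meets $S$. Comparing the volumes of $z+\mathbb B$ and $(w+1)\mathbb B$ gives $p\ge(w+1)^{-N}$. Hence
$$\ln2\le L\le Nw\le M/4. \tag{3}$$

We use the following standard facts, in which $\operatorname{Ent}$ denotes relative entropy.

**(F1)** Marginals of log-concave functions are log-concave [17]. In particular, if $E$ is convex and $\gamma(E)>0$, then
$$\phi_s(y)=\ln\Pr(y+\sqrt s\,G\in E) \tag{4}$$
is smooth and concave in $y$. Differentiation gives $\nabla^2\phi_s(y)=(\Sigma-I)/s$, where $\Sigma$ is the covariance of $G$ given $y+\sqrt sG\in E$. Thus $\Sigma\preceq I$.

**(F2)** If $\mu$ has mean $a$ and covariance $\Sigma$, then
$$\operatorname{Ent}(\mu|\gamma)\ge\tfrac12|a|^2+\tfrac12(\operatorname{tr}\Sigma-N-\ln\det\Sigma)\ge\tfrac12|a|^2.$$

**(F3)** Let $\nu$ be a probability measure with density $e^{-V}$, where $\nabla^2V\succeq I$. The Poincaré, logarithmic Sobolev and Talagrand inequalities [3] state that
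$$\operatorname{Var}_\nu(R)\le\mathbb E_\nu|\nabla R|^2,\qquad \operatorname{Ent}(\mu|\nu)\le\tfrac12\mathbb E_\mu\Big|\nabla\ln\frac{d\mu}{d\nu}\Big|^2,\qquad W_2(\mu,\nu)^2\le2\operatorname{Ent}(\mu|\nu).$$
Here $W_2(\mu,\nu)^2$ is the minimum of $\mathbb E|X-Y|^2$ over couplings of $\mu$ and $\nu$.

**(F4)** A chi-square variable with $m$ degrees of freedom exceeds $m+2\sqrt{m\xi}+2\xi$ with probability at most $e^{-\xi}$ [15].

By (F2), the mean $a$ of $\gamma$ conditioned on a set $E$ satisfies $|a|^2\le2\ln(1/\gamma(E))$. Jensen's inequality gives $\gamma(E+y)\ge\gamma(E)e^{-|y||a|-|y|^2/2}$. Therefore
$$\sqrt{2\ln(1/\gamma(E+y))}\le\sqrt{2\ln(1/\gamma(E))}+|y|. \tag{5}$$

## 3 An Optimal Sequential Choice of the Multipliers

The rays that meet $S$ may do so at very different distances from $A$. We first show that one length scale accounts for enough of them, even after the target is shrunk slightly. Put $\varepsilon=M^{-2}$.

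**Lemma 3.1** *There is $\sigma>0$ such that the closed convex set*
$$E=\{y:\ A+\sigma(y+\varepsilon\mathbb B)\subset S\}$$
*satisfies $\gamma(E)\ge pM^{-5}$.*

**Proof.** For $g\in K$, let $\alpha(g)$ be the first positive rational, in a fixed enumeration, such that $g\in\alpha(g)Q$. Since $K$ is a cone, the set $K_1=\{g\in K:|g|^2\le2N\}$ has measure at least $p/2$. Taking a median of $\alpha$ on $K_1$, we find $g_1\in K_1$ such that, with $\alpha_1=\alpha(g_1)$, the set
$$K_2=\{g\in K_1:\alpha(g)\le\alpha_1\}$$
has measure at least $p/4$.

For $g\in K_2$, choose $\theta\in[0,M^{-3})$ so that $\alpha(g)+\theta\alpha_1=k\alpha_1M^{-3}$ for an integer $k$ between $1$ and $M^3$. By convexity, $g+\theta g_1\in k\alpha_1M^{-3}Q$. Moreover $|\theta g_1|<\varepsilon$. Hence for one of the $M^3$ values $\alpha'=k\alpha_1M^{-3}$ we have
$$\gamma(\alpha'Q+\varepsilon\mathbb B)\ge p/(4M^3)\ge pM^{-4}.$$

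If $g\in\alpha'Q+\varepsilon\mathbb B$, then
$$g+2\varepsilon z+\varepsilon\mathbb B\subset\alpha'Q+2\varepsilon(z+\mathbb B)\subset(\alpha'+2\varepsilon)Q.$$
So $g+2\varepsilon z\in E$ when $\sigma=r/(\alpha'+2\varepsilon)$. We have $2\varepsilon|z|\le1/(2M)$, and (3) gives $\sqrt{2L+8\Lambda}\le M$. Now (5) yields
$$2\ln(1/\gamma(E))\le\big(\sqrt{2L+8\Lambda}+1/(2M)\big)^2\le2L+10\Lambda.\qquad\square$$

### 3.1 Algorithm for the Multipliers

The algorithm keeps a point $y$ and a variance $s$. It steers toward the mean of a Gaussian vector centered at $y$ and conditioned to lie in $E$.

**Algorithm 3.2 (Sequential)**

Take $\sigma$ and $E$ from Lemma 3.1. Set $y_0=0$ and $s_0=1$. For $i=1,2,\dots$ do the following.

1. If $A+\sigma y_{i-1}\in S$, set $T=i-1$, set all remaining multipliers to zero, and stop.
2. Let $v_i=\mathbb E[Y\mid Y\in E]-y_{i-1}$, where $Y=y_{i-1}+\sqrt{s_{i-1}}\,G$.
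3. Read $D_i$ and compute
$$g_i=\frac{\langle v_i,D_i\rangle}{|v_i|},\qquad\frac1{s_i}=\frac1{s_{i-1}}+\frac{g_i^2}{|v_i|^2},\qquad t_i=\frac{s_ig_i}{|v_i|}.$$
4. Set $y_i=y_{i-1}+t_iD_i$ and $\lambda_i=\sigma t_i$.

The conditional mean in Step 2 lies in $E$. Since the test in Step 1 has failed, it follows that
$$|v_i|\ge\varepsilon. \tag{6}$$
The rule succeeds with $m$ constraints exactly when $T\le m$. In the rest of this section, $\phi_s$ is defined by (4) with the set $E$ of Lemma 3.1.

**Lemma 3.3** *Let $V_i=-2\phi_{s_i}(y_i)+3\ln s_i$. On the event $T\ge i$,*
$$\mathbb E[V_i\mid D_1,\dots,D_{i-1}]\le V_{i-1}-1.$$

**Proof.** Condition on the past, and write $y,s,v$ for $y_{i-1},s_{i-1},v_i$.

First fix $s'\in(0,s)$ and put $\delta=s-s'$. Let $W=y+\sqrt\delta\,G_1$ and $Y=W+\sqrt{s'}G_2$, where $G_1$ and $G_2$ are independent with law $\gamma$. Gaussian regression gives
$$W=y+\frac\delta s(Y-y)+\sqrt{\frac{\delta s'}s}\,Z,$$
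where $Z$ has law $\gamma$ and is independent of $Y$.

Given $Y\in E$, the vector $W$ has mean $y+\delta v/s$. Its density with respect to its unconditional law is $\exp(\phi_{s'}(\cdot)-\phi_s(y))$. By (F2),
$$\mathbb E[\phi_{s'}(W)\mid Y\in E]-\phi_s(y)\ge\frac{\delta|v|^2}{2s^2}.$$
Since $\phi_{s'}$ is concave, the left side does not decrease if we replace $Y$ by its conditional mean. Nor does it decrease if we then replace $Z$ by its component $Z^\perp$ orthogonal to $v$. Thus
$$\mathbb E\,\phi_{s'}\Big(y+\frac\delta sv+\sqrt{\frac{\delta s'}s}\,Z^\perp\Big)\ge\phi_s(y)+\frac{\delta|v|^2}{2s^2}. \tag{7}$$

Now condition also on $g=g_i$, which is standard normal and independent of $D_i^\perp$. Take $s'=s_i$. Step 3 gives $\delta=ss'g^2/|v|^2$, and so
$$t_i^2=\frac{\delta s'}s,\qquad y_i=y+\frac\delta sv+t_iD_i^\perp.$$
Put $\beta=sg^2/|v|^2$, so that $s/s'=1+\beta$. Inequality (7) becomes
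$$\mathbb E[V_i\mid g]\le V_{i-1}-\frac{g^2}{1+\beta}-3\ln(1+\beta).$$
Gaussian integration by parts gives
$$\mathbb E\frac{g^2}{1+\beta}=\mathbb E\frac{1-\beta}{(1+\beta)^2}.$$
The lemma follows because
$$1-\frac{1-\beta}{(1+\beta)^2}\le\frac{3\beta}{1+\beta}\le3\ln(1+\beta).\qquad\square$$

**Theorem 3.4** *Under (A1) and (A2), Algorithm 3.2 satisfies $\mathbb ET\le2L+34\Lambda$.*

**Proof.** Fix $k$, and let $T_k=\min(T,k)$ and $\mu=\mathbb ET_k$. By (6),
$$1/s_{T_k}\le1+M^4\sum_{i\le T_k}g_i^2,$$
and the sum has mean $\mu$. Lemma 3.1 gives $V_0\le2L+10\Lambda$. Also $V_i\ge3\ln s_i$. By Lemma 3.3 and Jensen's inequality,
$$\mu\le V_0-\mathbb EV_{T_k}\le2L+10\Lambda+3\ln(1+M^4\mu)\le2L+22\Lambda+3\ln(1+\mu).$$
Since $3\ln(1+\mu)\le\mu/2+3$, we obtain $\mu\le4L+44\Lambda+6$. By (3) this implies $1+\mu\le M^4$. Substituting back gives $\mu\le2L+34\Lambda$. Now let $k\to\infty$. $\square$

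## 4 A Lower Bound for the Sequential Approach

In this section $\phi_s$ is defined by (4) with the cone $K$. We show that, apart from a small total error, each constraint raises $\phi$ by at most half the square of one standard normal variable. The first lemma treats a step of fixed length. Its proof uses a transportation argument of the kind introduced by Bobkov and Götze [5].

**Lemma 4.1** *Let $y\in\mathbb R^N$ and $s,t,\xi>0$. Let $u$ be a unit vector with $\nabla\phi_{s+t^2}(y)\in\mathbb Ru$. Put*
$$\Phi=-\phi_{s+t^2}(y),\qquad F(g)=\phi_s(y+tg)+\Phi.$$
*With probability at least $1-2e^{-\xi}$, both*
$$F(G)\le\xi\qquad\text{and}\qquad F(G)\le\tfrac12\langle u,G\rangle^2+5\,\frac{t^2}s\sqrt{\xi\Phi}.$$

**Proof.** Since $\mathbb Ee^{F(G)}=1$, the first inequality fails with probability at most $e^{-\xi}$. Also $\nu=e^F\gamma$ is a probability measure, and (F3) applies to it because $F$ is concave. Differentiating under the integral gives
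$$v:=\mathbb E_\nu\nabla F=t\nabla\phi_{s+t^2}(y).$$
Define
$$R(g)=F(g)-\langle v,g\rangle+\tfrac12|v|^2.$$
This function is concave, and it is the logarithm of the density of $\nu$ with respect to the normal law $\mathcal N(v,I)$. Moreover $\mathbb E_\nu\nabla R=0$.

By (F1), $\nabla^2F(g)=(t^2/s)(\Sigma-I)$, where $\Sigma\preceq I$ is the covariance of $\gamma$ conditioned on a set of measure $\exp\phi_s(y+tg)$. For $0<e\le1$ we have $e-1-\ln e\ge(1-e)^2/2$. Hence (F2) gives
$$\|\Sigma-I\|_F^2\le-4\phi_s(y+tg)=4(\Phi-F(g)).$$
Note that $\mathbb E_\nu F=\operatorname{Ent}(\nu|\gamma)\ge0$. Apply the Poincaré inequality for $\nu$ to each component of $\nabla R$, and then the logarithmic Sobolev inequality for $\mathcal N(v,I)$. With $\eta=2(t^2/s)\sqrt\Phi$, this yields
$$\mathbb E_\nu|\nabla R|^2\le\eta^2,\qquad\mathbb E_\nu R\le\eta^2/2.$$

Let $\mathcal A=\{R>\eta^2/2+\eta\sqrt{2\xi}\}$, and suppose that $\nu(\mathcal A)>0$. Couple $X\sim\nu(\cdot\mid\mathcal A)$ and $Y\sim\nu$ optimally. By concavity,
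$$R(X)\le R(Y)+\langle\nabla R(Y),X-Y\rangle.$$
Talagrand's inequality now gives
$$\eta^2/2+\eta\sqrt{2\xi}<\mathbb ER(X)\le\eta^2/2+\eta\sqrt{2\ln(1/\nu(\mathcal A))}.$$
Thus $\nu(\mathcal A)\le e^{-\xi}$.

Since $\langle v,g\rangle-|v|^2/2\le\langle u,g\rangle^2/2$, the set
$$\mathcal A'=\{g:\ F(g)>\tfrac12\langle u,g\rangle^2+\eta^2/2+\eta\sqrt{2\xi}\}$$
is contained in $\mathcal A$. On $\mathcal A'$ we have $F>0$, so $\gamma(\mathcal A')\le\nu(\mathcal A')\le e^{-\xi}$.

Finally, suppose that $G\notin\mathcal A'$ and $F(G)\le\xi$. If $\eta\le\sqrt{2\xi}$, then $\eta^2/2+\eta\sqrt{2\xi}\le\frac32\eta\sqrt{2\xi}$. Otherwise $F(G)\le\xi\le\eta\sqrt{2\xi}$. In both cases the second inequality holds, because $3\sqrt2<5$. $\square$

A rule may choose its step after seeing the direction, and may use multipliers of any size. The next lemma reduces such a rule to finitely many normalized ones.

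**Lemma 4.2** *Let $m\le M$, and let $\lambda$ be a $b$-sequential rule. There is a family of at most $M^{22}$ $b$-sequential rules $\theta$ with the following properties.*

*(i) Each rule satisfies $\sum\theta_i^2\le1$, and its coordinates lie in a fixed set of at most $M^{11}$ numbers.*

*(ii) Whenever $\lambda\ne0$, some rule in the family satisfies $\sum\theta_i^2=1$ and $\|\theta-t\lambda\|_\infty\le2M^{-5}$ for some $t>0$.*

**Proof.** Let $\mu_j$ be the largest $|\lambda_i|$ in block $j$. The family is indexed by a block $j$ and a positive integer $P\le M^{21}$.

For $i$ in block $j$ or later, let $n_i$ be $M^5\lambda_i/\mu_j$ rounded toward zero, provided that $\mu_j>0$ and this number has modulus at most $M^{10}$. In all other cases let $n_i=0$. Put $\theta_i=n_i/\sqrt P$, except that a block is replaced by zeros if it would raise the running sum of squares above $1$. These rules are $b$-sequential and satisfy (i).

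Suppose that $\lambda\ne0$. Let $j$ be the first block with $\mu_j\ge M^{-5}\|\lambda\|_\infty$, and put $\omega=\|\lambda\|_\infty/\mu_j\in[1,M^5]$. Then
$$|n_i-M^5\lambda_i/\mu_j|\le\omega\quad\text{for every } i,\qquad\max_i|n_i|\ge M^5\omega/2.$$
The choice $P=\sum n_i^2$ gives (ii), with $t=M^5/(\mu_j\sqrt P)$. $\square$

**Theorem 4.3** *There is an absolute constant $C$ with the following property. Assume (A1) and (A2), and let*
$$m<2L-C\Lambda^{3/2}\sqrt{bL}. \tag{8}$$
*Then every $b$-sequential rule succeeds with probability at most $1/M$.*

**Proof.** Take $C\ge6$. Then (8) implies $L>9b\Lambda^3$. Append fewer than $b$ constraints with zero multipliers, so that there are $J=m/b$ full blocks. Now $m\le3L\le M$. Put $\xi=37b\Lambda$, and note that $\xi\le3L$.

For each rule $\theta$ of Lemma 4.2 and $0\le k\le J$, define
$$y_k=3M^{-2}z+\sum_{i\le kb}\theta_iD_i,\qquad s_k=M^{-5}+1-\sum_{i\le kb}\theta_i^2,\qquad\Phi_k=-\phi_{s_k}(y_k).$$
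Let $u_k$ be a unit vector parallel to $\nabla\phi_{s_{k-1}}(y_{k-1})$, or a fixed unit vector if this gradient vanishes. For $i$ in block $k$, let $g_i=\langle u_k,D_i\rangle$. Since $u_k$ is determined by the earlier blocks, the $g_i$ are independent standard normal variables.

*The good event.* Condition on the blocks before block $k$. The rule $\theta$ has at most $M^{11b}$ possible coefficient vectors $\vartheta$ on block $k$. For each nonzero one with $|\vartheta|^2<s_{k-1}$, apply Lemma 4.1 with
$$y=y_{k-1},\qquad t=|\vartheta|,\qquad s=s_{k-1}-t^2,\qquad G=t^{-1}\sum\vartheta_iD_i.$$
By the Cauchy–Schwarz inequality, $\langle u_k,G\rangle^2$ is at most the sum of $g_i^2$ over the block.

Take a union bound over $\vartheta$, $k$ and $\theta$, and use (F4). Outside an event of probability $3M^{23+11b}e^{-\xi}\le3M^{-3}$, we have, for all $\theta$ and $k$,
$$\Phi_{k-1}-\Phi_k\le\xi, \tag{9}$$
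$$\Phi_{k-1}-\Phi_k\le\frac12\sum_{i\in\text{block }k}g_i^2+5\Big(\frac{s_{k-1}}{s_k}-1\Big)\sqrt{\xi\Phi_{k-1}}, \tag{10}$$
$$\sum_{i\le m}g_i^2\le m+2\sqrt{m\xi}+2\xi. \tag{11}$$
By Markov's inequality, $\sum|D_i|\le M^3$ outside an event of probability $1/(4M)$. The two exceptional events have total probability less than $1/M$. We show that success is impossible outside them.

*The end points.* Suppose that the rule succeeds. Then $\lambda\neq0$ and $\sum\lambda_iD_i\in K$. Choose $\theta$ as in Lemma 4.2(ii). Then $s_J=M^{-5}$, and $\sum\theta_iD_i$ lies within $2M^{-2}$ of a point of $K$. Since $K+3M^{-2}(z+\mathbb B)\subset K$, we have $y_J+M^{-2}\mathbb B\subset K$. Hence
$$\Phi_J\le-\ln\Pr(|G|^2<M)\le1.$$
At the other end, $|y_0|/\sqrt{s_0}\le1$ and $K$ is a cone. So (5) gives
$$\Phi_0\ge L_0:=L-\sqrt{2L}>1.$$

*Summation.* Let $k_0<J$ be the last index with $\Phi_{k_0}\ge L_0$. By (9), $\Phi_{k_0+1}\ge L_0-\xi$.

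For $k>k_0+1$ we have $\Phi_{k-1}<L$. Also $\xi\le5\sqrt{\xi L}$, and $\min(1,\beta)\le\log_2(1+\beta)$ for $\beta\ge0$. Therefore (9) and (10) give
$$\Phi_{k-1}-\Phi_k\le\frac12\sum_{i\in\text{block }k}g_i^2+5\sqrt{\xi L}\,\log_2\frac{s_{k-1}}{s_k}.$$
The logarithms sum to at most $\log_2(1+M^5)\le8\Lambda$. Adding these inequalities and using (11), we obtain
$$L-\sqrt{2L}-\xi-1\le\frac m2+\sqrt{m\xi}+\xi+40\Lambda\sqrt{\xi L}.$$
Every term other than $L$ and $m/2$ is at most an absolute constant times $\Lambda^{3/2}\sqrt{bL}$. So is the number of appended constraints. This contradicts (8) if $C$ is large enough. $\square$

**Corollary 4.4** *Under (A1) and (A2), Algorithm 3.2 satisfies*
$$\mathbb E|T-2L|\le C'\Lambda^{3/2}\sqrt L$$
*for an absolute constant $C'$. Consider a sequence of problems with $b\Lambda^3=o(L)$, and fix $\epsilon>0$. If $m\le(2-\epsilon)L$, every $b$-sequential rule succeeds with probability tending to $0$. If $m\ge(2+\epsilon)L$, Algorithm 3.2 succeeds with probability tending to $1$.*

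**Proof.** Theorem 4.3 with $b=1$ gives
$$\mathbb E(2L-T)^+\le C\Lambda^{3/2}\sqrt L+2L/M.$$
The first claim follows from this, Theorem 3.4, (3), and the identity $|T-2L|=(T-2L)+2(2L-T)^+$. The other claims follow from Theorem 4.3 and Markov's inequality, since $M\ge4L\to\infty$. $\square$

## 5 An Explicit Expression for the Threshold

We return to matrices. For $1<\kappa\le\infty$, let $S_\kappa$ be the open convex cone of positive definite matrices with condition number less than $\kappa$. Put
$$\chi=\frac{\kappa+1}{\kappa-1},\qquad q=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\tau(\kappa)=\ln(q^2+2)-\frac{q^4-1}{2q^2(q^2+2)}. \tag{12}$$
For $\kappa=\infty$ we take $\chi=q=1$, so that $\tau(\infty)=\ln3$. Note that $2\chi=q+1/q$.

We first remove the dependence on $A$.

**Lemma 5.1** *Let $S$ be an open convex cone of positive definite matrices that is invariant under orthogonal conjugation and contains $I+r_0\mathbb B$. If $\operatorname{tr}A\le0$, then (A2) holds with $w=2\sqrt d/r_0$, and*
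$$\gamma(S)\le p\le M^5\gamma(S).$$

**Proof.** For (A2), take the ball of radius $tr_0$ about $tI$, with $t$ large. If $X\in S$, then $A+tX\in S$ for large $t$. Hence $S\subset K$.

By Lemma 3.1, $pM^{-5}\le\Pr(A+\sigma G\in S)$ for some $\sigma>0$. This probability is a log-concave function of $A$ and is invariant under conjugation. It therefore does not decrease when $A$ is replaced by the average $(\operatorname{tr}A/d)I$ of its conjugates. Since $\operatorname{tr}A\le0$, the event $(\operatorname{tr}A/d)I+\sigma G\in S$ implies $G\in S$. $\square$

To evaluate $\gamma(S_\kappa)$, we use the large deviation theory of Gaussian matrices. For a probability measure $\mu$ on the line, put
$$\mathcal E(\mu)=\int x^2\,d\mu(x)-\iint\ln|x-x'|\,d\mu(x)\,d\mu(x').$$
Let $\mathcal E_J$ be its minimum over measures supported on a closed interval $J$ of positive length. The minimizer has compact support [6, Theorem 1.1], and $\mathcal E_{\mathbb R}=\frac34+\frac12\ln2$.

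Let $\hat\mu$ be the empirical spectral measure of $G/\sqrt d$. For every weakly closed set $\mathcal F$ of measures [2, Theorem 2.6.1], [4],
$$\limsup_{d\to\infty}\frac1N\ln\Pr(\hat\mu\in\mathcal F)\le-\big(\inf_{\mathcal F}\mathcal E-\mathcal E_{\mathbb R}\big). \tag{13}$$
When $\mathcal F$ consists of all measures on $J$, the limit exists and equals $-(\mathcal E_J-\mathcal E_{\mathbb R})$. The matching lower bound follows by applying Jensen's inequality to the joint density of the eigenvalues, with a product trial measure on $J^d$.

The case $\kappa=\infty$ of the next lemma is due to Dean and Majumdar [8], who also studied spectra confined to a given interval.

**Lemma 5.2** *For fixed $\kappa\in(1,\infty]$, we have $2\ln(1/\gamma(S_\kappa))=(\tau(\kappa)+o(1))N$ as $d\to\infty$.*

**Proof.** Let $\kappa<\infty$, and put $J(\ell)=[\ell(\chi-1),\ell(\chi+1)]$ for $\ell>0$. Up to a null set, $G\in S_\kappa$ exactly when $\hat\mu$ is supported on some $J(\ell)$. These measures, together with the point mass at $0$, form a weakly closed set. By (13) and the lower bound for intervals, it suffices to prove that
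$$2\big(\inf_\ell\mathcal E_{J(\ell)}-\mathcal E_{\mathbb R}\big)=\tau(\kappa).$$

Write $x=\ell(\chi+y)$ with $|y|\le1$. Let $a_j$ be the mean under $\mu$ of the $j$th Chebyshev polynomial in $y$. The Chebyshev expansion of the logarithmic kernel gives
$$\mathcal E(\mu)=\ell^2\Big(\chi^2+\frac12+2\chi a_1+\frac{a_2}2\Big)+\ln\frac2\ell+\sum_{j\ge1}\frac{2a_j^2}j.$$
Over all real sequences, the minimum is attained at $a_1=-\chi\ell^2/2$, $a_2=-\ell^2/4$, and $a_j=0$ for $j>2$. Its value is
$$e(\ell)=\ell^2\Big(\chi^2+\frac12\Big)-\frac{\ell^4}2\Big(\chi^2+\frac18\Big)+\ln\frac2\ell.$$
This sequence corresponds to the density
$$\frac{1+2a_1y+2a_2(2y^2-1)}{\pi\sqrt{1-y^2}},$$
which is nonnegative when $\ell^2(\chi+\frac12)\le1$. For such $\ell$ we therefore have $\mathcal E_{J(\ell)}=e(\ell)$.

Take $\ell_*^2=2/(q^2+2)$. Since $q>1$,
$$\ell_*^2\Big(\chi+\frac12\Big)=\frac{q+q^{-1}+1}{q^2+2}<1.$$
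Using $\chi^2+\frac18=(q^2+2)(2q^2+1)/(8q^2)$, we find that $e'(\ell_*)=0$ and
$$2\big(e(\ell_*)-\mathcal E_{\mathbb R}\big)=\ln(q^2+2)+\frac{2q^2+1}{2q^2(q^2+2)}-\frac12=\tau(\kappa).$$

The set of pairs $(X,\ell)$ for which $X$ has its spectrum in $\sqrt d\,J(\ell)$ is convex. By (F1), $-\ln\Pr(\operatorname{supp}\hat\mu\subset J(\ell))$ is convex in $\ell$. Passing to the limit, $\mathcal E_{J(\ell)}$ is convex in $\ell$. Hence $\ell_*$ is a global minimizer.

For $\kappa=\infty$ the relevant interval is $[0,\infty)$. Its minimizer has compact support, so any small translate of it to the right is admissible for all large finite $\kappa$. This case therefore follows by letting $\kappa\to\infty$. $\square$

**Theorem 5.3** *Assume (A1) and $\operatorname{tr}A\le0$. Let $S=S_\kappa$ with $\kappa\in(1,\infty]$ fixed, and let $d\to\infty$ with $m/N\to\zeta$.*

*(i) If $\zeta<\tau(\kappa)$ and $b=o(d^2/\ln^3d)$, every $b$-sequential rule succeeds with probability tending to $0$.*

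*(ii) If $\zeta>\tau(\kappa)$, Algorithm 3.2 succeeds with probability tending to $1$.*

*In particular, the sequential threshold for positive definiteness is $N\ln3$.*

**Proof.** Lemma 5.1 applies with $r_0=1/\chi$, so $\Lambda=O(\ln d)$. By Lemma 5.2, $2L=(\tau(\kappa)+o(1))N$. Now apply Corollary 4.4. $\square$

If $m\ge N$, the $D_i$ almost surely span $\mathbb R^N$, and the linear system $H(\lambda)=I$ has a solution. So for $1<\zeta<\ln3$, a perfectly conditioned reduced Hessian is available, while no sequential rule obtains even a positive definite one, except with vanishing probability.

The algorithms of [7] accept a multiplier only if its reduced Hessian lies in a certain subset of the cone
$$\mathcal T=\{X:\operatorname{tr}X>\sqrt{d-1}\,|X|\}.$$
This cone consists of positive definite matrices, by a result of Tarazaga [19]. Cores and Tapia suggest enlarging their subset within $\mathcal T$. The next result shows that even the whole cone costs an unbounded factor.

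**Corollary 5.4** *Assume (A1) and $\operatorname{tr}A\le0$. Let $S=\mathcal T$, fix $\epsilon>0$, and let $d\to\infty$. If $m\le(1-\epsilon)N\ln d$, every sequential rule succeeds with probability tending to $0$. If $m\ge(1+\epsilon)N\ln d$, Algorithm 3.2 succeeds with probability tending to $1$.*

**Proof.** The set $\mathcal T$ is the circular cone about $I$ with half-angle $\vartheta$ given by $\sin\vartheta=d^{-1/2}$. So Lemma 5.1 applies with $r_0=1$. Moreover,
$$\gamma(\mathcal T)=\frac{\int_0^\vartheta\sin^{N-2}t\,dt}{\int_0^\pi\sin^{N-2}t\,dt}=d^{-(N-1)/2+O(1)}.$$
Thus $2L=N\ln d+O(\ln d)$, and Corollary 4.4 applies. $\square$

Suppose that $U$ uses no second derivatives. Then $\lambda=U$ and the candidates of both algorithms in [7] are sequential rules. Under the assumptions of the corollary, with $m\le(1-\epsilon)N\ln d$, both algorithms therefore fall back on regularization with probability tending to $1$.

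## 6 The Parallel Approach

Let $e_{\min}$ and $e_{\max}$ denote the extreme eigenvalues, and put
$$\psi(X)=e_{\min}(X)-e_{\max}(X)/\kappa.$$
Then $S_\kappa=\{\psi>0\}$. The function $\psi$ is concave, positively homogeneous, $2$-Lipschitz and invariant under conjugation. It also satisfies $\psi(X+tI)=\psi(X)+(1-1/\kappa)t$. The standard asymptotics of the extreme eigenvalues [2] give
$$\psi(G)/\sqrt{2d}\to-(1+1/\kappa)\quad\text{in probability and in mean.} \tag{14}$$

**Theorem 6.1** *Assume (A1) and $\operatorname{tr}A\le0$. Let $S=S_\kappa$ with $\kappa\in(1,\infty]$ fixed, and let $d\to\infty$ with $m/N\to\zeta$.*

*(i) If $\zeta<4\chi^2$, every parallel rule succeeds with probability tending to $0$.*

*(ii) If $\zeta>4\chi^2$, the rule $\lambda_i=(1+|A|)\operatorname{tr}D_i$ succeeds with probability tending to $1$.*

**Proof.** Put
$$\Delta=(1-1/\kappa)\sqrt{m/d}-(1+1/\kappa)\sqrt{2d}.$$
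Then $\Delta/\sqrt d$ has a limit with the sign of $\zeta-4\chi^2$.

We begin with (ii). The variables $g_i=\operatorname{tr}D_i/\sqrt d$ are independent standard normal, and they are independent of the traceless parts of the $D_i$. Hence $\sum g_iD_i/|g|$ is the sum of $|g|I/\sqrt d$ and the traceless part of a matrix with law $\gamma$. By (14), its value under $\psi$ is $\Delta+o(\sqrt d)$ in probability. After the same normalization, $A$ contributes a matrix of norm at most $1/|g|$. This proves (ii).

The proof of (i) has three steps. Put $\lambda_0=|A|$ and $D_0=A/|A|$, with $D_0=0$ if $A=0$. Let $\theta$ be the vector $(\lambda_0,\dots,\lambda_m)$ divided by its norm, with $\theta=0$ if that vector vanishes. Success is then equivalent to
$$\hat H:=\sum_{i=0}^m\theta_iD_i\in S_\kappa.$$

*Step 1: rounding by quantiles.* Let $R=d^{10}$. For $i\ge1$, divide the distribution of $\lambda_i$ into $R$ consecutive classes of probability $1/R$, splitting atoms with independent auxiliary randomness. Let $\ell_i$ be the class that occurs, and put $\bar\theta=\mathbb E[\theta\mid\ell_1,\dots,\ell_m]$.

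If one $\lambda_i$ runs through $\mathbb R$ while the others are fixed, $\theta$ has total variation at most $\pi$. Resampling $\lambda_i$ within its class therefore moves $\theta$ by at most $\pi/R$ in expectation. Resample the coordinates one after another. They are independent, so each intermediate vector has the original distribution. By Jensen's inequality,
$$\mathbb E|\theta-\bar\theta|\le\pi m/R.$$
Let $\bar H=\sum_{i=0}^m\bar\theta_iD_i$. With probability tending to $1$,
$$|\theta-\bar\theta|\le d^{-7},\qquad\sum_{i=0}^m|D_i|^2=O(d^4),\qquad|\hat H-\bar H|=O(d^{-5}). \tag{15}$$

*Step 2: comparison with a Gaussian matrix.* Condition on the classes, and put $\sigma^2=\sum_{i\ge1}\bar\theta_i^2$. The $D_i$ remain independent, and each has density at most $R$ with respect to $\gamma$. By Talagrand's inequality, there are $Z_i$ with law $\gamma$ such that the pairs $(D_i,Z_i)$ are independent and $\mathbb E|D_i-Z_i|^2\le2\ln R$. Consequently
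$$\bar H=W+\sigma G+Y.$$
Here $W$ is the conditional mean of $\bar H$, $G$ has law $\gamma$, and $Y=\sum_{i\ge1}\bar\theta_i(D_i-Z_i-\mathbb ED_i)$ satisfies $\mathbb E|Y|^2\le2\sigma^2\ln R$.

Averaging over the conjugates of $W$ and using concavity gives
$$\mathbb E\psi(W+\sigma G)\le(1-1/\kappa)\frac{\operatorname{tr}W}d+\sigma\,\mathbb E\psi(G).$$
By the Poincaré inequality, $\psi(W+\sigma G)$ has variance at most $4\sigma^2$. Chebyshev's inequality shows that, with conditional probability $1-o(1)$ uniformly in the classes,
$$|Y|\le\sigma d^{1/4},\qquad|\operatorname{tr}G|\le d^{3/4},\qquad\psi(W+\sigma G)\le\mathbb E\psi(W+\sigma G)+\sigma d^{1/4}.$$
On this event,
$$\psi(\bar H)\le(1-1/\kappa)\frac{\operatorname{tr}\bar H}d+\sigma\,\mathbb E\psi(G)+O(\sigma d^{1/4}).$$

Now remove the conditioning. Since $\bar\theta_0\operatorname{tr}D_0\le0$, with probability tending to $1$ we have
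$$\operatorname{tr}\bar H\le\sigma\Big(\sum_{i\ge1}(\operatorname{tr}D_i)^2\Big)^{1/2}\le\sigma\big(\sqrt{md}+d\big).$$
Together with (14), this shows that, with probability tending to $1$,
$$\psi(\bar H)\le\sigma\big(\Delta+o(\sqrt d)\big)\le-\sigma. \tag{16}$$

*Step 3: conclusion.* Suppose that (15) and (16) hold and that the rule succeeds. Then
$$0<\psi(\hat H)\le-\sigma+O(d^{-5}).$$
So $\sigma=O(d^{-5})$, and hence $|(\theta_1,\dots,\theta_m)|=O(d^{-5})$. Success requires $|\theta|=1$. It follows that $A\ne0$ and $|\hat H-D_0|=O(d^{-3})$. Thus $|\hat H|=1+o(1)$ and $\operatorname{tr}\hat H\le o(1)$. This is impossible for large $d$, because a positive definite matrix satisfies $|\hat H|\le\operatorname{tr}\hat H$. $\square$

## 7 Comparison of the Approaches

Table 1 evaluates the thresholds of Theorems 5.3 and 6.1. A joint choice of the multipliers meets every target in the table as soon as $m/N\ge1$. It meets the first target, with probability tending to $1$, when $m/N$ has a limit greater than $1/2$ [1].

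| Target | Best sequential rule | Best parallel rule |
|---|---|---|
| Positive definite | 1.099 | 4 |
| Condition number below 100 | 1.133 | 4.163 |
| Condition number below 9 | 1.479 | 6.250 |
| Condition number below 4 | 1.994 | 11.111 |

Table 1: Limiting thresholds for $m/N$, under (A1) and $\operatorname{tr}A\le0$.

In this model, the loss in the approach of [7] has two sources. Replacing positive definiteness by Tarazaga's condition raises the sequential threshold from $N\ln3$ to $N\ln d$. A better one-constraint rule and acceptance test can remove that loss. The remaining factor $2\ln3$ between the sequential and joint choices cannot be removed by any one-constraint rule. An algorithm that improves on it must revisit earlier multipliers or treat very large blocks of constraints together.

Our results concern a single iterate and Gaussian constraint Hessians. They do not address the rate of convergence of the resulting SQP method, although the lower bounds remain valid when the multiplier must meet further requirements. Algorithm 3.2 needs the scale of Lemma 3.1 and conditional Gaussian means. It shows that the lower bound is attained, and we make no claim about its cost. We have not determined the thresholds for rules that make several passes through the constraints.
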